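# Concavity of Firth's penalized log-likelihood in binomial regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firth's modified estimate in binomial logistic regression exists whenever the design matrix has full column rank. For the ordinary likelihood, strict concavity turns existence into uniqueness. We determine the full-rank designs for which this argument is available after Firth's penalization. If no two covariate vectors are proportional, the penalized log-likelihood is concave for some binomial totals exactly when these vectors and their negatives form a crystallographic arrangement, a generalized root system whose classification is known. For such designs, it becomes strictly concave when the totals are multiplied by a large common factor. One additional condition covers proportional vectors. We also show that every full-rank $n\times p$ design with pairwise nonproportional rows admits separated data with at least $n-p+1$ local maximizers. This lower bound extends to the probit and complementary log-log links, for which such a design gives concavity for all responses only if $n=p$.

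## 1 Introduction

Maximum likelihood estimation in logistic regression rests on two facts. For a design matrix of full column rank, the estimate exists unless the data are separated (Albert and Anderson, 1984), and the log-likelihood is strictly concave. The second fact implies that the score equation has at most one solution and that likelihood-based confidence regions are convex.

The method of Firth (1993) is a standard remedy for separation (Heinze and Schemper, 2002). It has two formulations: one solves a modified score equation, or one maximizes the likelihood penalized by Jeffreys' prior. They define the same unique estimate if the penalized log-likelihood is strictly concave. Otherwise, a solution of the equation need not be a maximizer.

Several finite-sample properties of the penalty are known. Chen et al. (2008) studied its symmetry, mode and tails. Kosmidis and Firth (2021) studied finiteness and shrinkage, and showed that the penalty is concave as a function of the success probabilities. These probabilities are nonlinear in the regression coefficients, so their result does not give concavity in the coefficients. Ogawa and Tomo (2023) used the Binet–Cauchy formula to prove that the set of maximizers is nonempty and bounded for every full-rank design, under the logit, probit and complementary log-log links. These studies leave open for which designs existence can be strengthened to concavity or to uniqueness of the solution.

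In this study, we classify the full-rank designs for which Firth's penalized log-likelihood can be concave. Although the covariates are arbitrary real vectors, concavity forces an integral structure. Apart from a condition on proportional rows, the designs are exactly the crystallographic arrangements of Cuntz (2011). Every unsaturated model with an intercept is excluded, whatever the sample size. The round-robin Bradley–Terry model is included, and a common total of ten games per pair suffices for any number of players.

We then consider full-rank designs with $n$ pairwise nonproportional rows and $p$ columns. For each of them, we construct separated data with at least $n-p+1$ local maximizers. Thus, among these designs, the modified score equation has a unique solution for all data only when $n=p$. Finally, we show that the probit and complementary log-log links obey the same lower bound, and that for these links no such design with $n>p$ gives concavity for all responses.

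## 2 Concavity in the logistic regression case

Let $y_i$ be independent counts from $\operatorname{Bin}(m_i,\pi_i)$, $i=1,\dots,n$, where the totals $m_i$ are positive integers and $\pi_i=1/\{1+\exp(-x_i^\top\beta)\}$ with $x_i,\beta\in\mathbb R^p$. Throughout, $X=(x_1,\dots,x_n)^\top$ has full column rank. We omit zero rows, which contribute only a constant. Put $w_i=\pi_i(1-\pi_i)$, $W=\operatorname{diag}(w_i)$ and $M=\operatorname{diag}(m_i)$. Firth's penalized log-likelihood is

$$
l^*(\beta)=\sum_{i=1}^n\{y_i\log\pi_i+(m_i-y_i)\log(1-\pi_i)\}+\frac12\log|X^\top MWX|, \tag{1}
$$

and the modified score equation is $\nabla l^*(\beta)=0$. By Theorem 1 of Ogawa and Tomo (2023), $l^*$ has a maximizer.

The *chambers* of a finite set of nonzero vectors $\alpha$ are the connected components of the complement of the hyperplanes $\alpha^\perp$. Let $R\subset\mathbb R^p\setminus\{0\}$ be a finite spanning set with $R\cap\mathbb R\alpha=\{\pm\alpha\}$ for all $\alpha\in R$. Following Cuntz (2011), we call $R$ *crystallographic* if every chamber has the form
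$$\{u:\alpha_1^\top u>0,\dots,\alpha_p^\top u>0\},\qquad \alpha_1,\dots,\alpha_p\in R,$$
and every element of $R$ is an integer combination of $\alpha_1,\dots,\alpha_p$. These $p$ vectors are the *base* of the chamber.

Let $R(X)$ consist of those vectors $\pm x_i$ that are shortest among the rows on their line. We call $X$ *crystallographic* if $R(X)$ is crystallographic and each row equals $c\alpha$ with $\alpha\in R(X)$ and either $c=1$ or $c\ge2$. The last condition is automatic when the rows are pairwise nonproportional.

**Theorem 1.** *For $X$ of full column rank, the following are equivalent.*

*(a) The function $l^*$ is concave on $\mathbb R^p$ for some totals and responses.*

*(b) For any positive integers $m_1,\dots,m_n$, there is $\nu_0$ such that, with totals $\nu m_1,\dots,\nu m_n$ for an integer $\nu\ge\nu_0$, the Hessian of $l^*$ is negative definite on $\mathbb R^p$ for all responses.*

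*(c) The design $X$ is crystallographic.*

*For the totals in (b), the modified score equation has exactly one solution.*

Crystallographic sets are direct sums of irreducible ones, which were classified by Cuntz and Heckenberger (2015, Theorem 1.1). In rank two, they are parametrized by triangulations of convex polygons. In rank $p\ge3$, they are the root systems $A_p,B_p,C_p,D_p$ and $p-1$ further sets, together with 74 sporadic examples in total. Theorem 1 therefore gives a complete list of designs, up to linear reparametrization. Its proof does not use this classification.

We first compute the Hessian. Call a $p$-element set $S\subset\{1,\dots,n\}$ a *basis* if the corresponding submatrix $X_S$ is nonsingular. By the Binet–Cauchy formula,

$$
P_\beta(S)=\frac{|X_S|^2\prod_{i\in S}m_iw_i}{|X^\top MWX|}
$$

is a probability distribution on bases. It is a determinantal measure in the sense of Lyons (2003), and it depends on the totals only through their ratios. For $v\in\mathbb R^p$, put

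$$
\xi_i=x_i^\top v,\qquad t_i=2\pi_i-1,\qquad h_i=P_\beta(i\in S),\qquad g_S=\sum_{i\in S}t_i\xi_i ,
$$

and let $V(\beta,v)$ be the variance of $g_S$ under $P_\beta$. The first two derivatives of $\log w_i$ with respect to $x_i^\top\beta$ are $-t_i$ and $-2w_i$. Hence

$$
\nabla l^*(\beta)=\sum_i(y_i-m_i\pi_i-h_it_i/2)x_i, \tag{2}
$$

$$
2v^\top\nabla^2l^*(\beta)v=V(\beta,v)-2\sum_i(m_i+h_i)w_i\xi_i^2. \tag{3}
$$

For any two bases $S,T$, we also have

$$
V(\beta,v)\ge P_\beta(S)P_\beta(T)(g_S-g_T)^2. \tag{4}
$$

Replacing $(x_i,y_i)$ by $(-x_i,m_i-y_i)$ does not change $l^*$. In this section, whenever a chamber $C$ is fixed, we orient the rows so that $x_i^\top u>0$ on $C$, and write $\sigma_S=\sum_{i\in S}x_i$. For $\beta\in\overline C$, we have $e^{-x_i^\top\beta}/4\le w_i\le e^{-x_i^\top\beta}$, and therefore

$$
P_\beta(S)\asymp\exp\Bigl\{-\sigma_S^\top\beta+\min_T\sigma_T^\top\beta\Bigr\}. \tag{5}
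$$

The constants in (5) depend only on $X$ and the ratios of the totals.

Let $\Gamma=\{0,1\}\cup[2,\infty)$. The following condition connects concavity with integrality.

**(G)** For each chamber $C$, there is a basis $B$ such that the oriented rows satisfy $x_j=\sum_{k\in B}a_{jk}x_k$ with all $a_{jk}\in\Gamma$.

*Proof of Theorem 1.* By Lemma 3 below, (a) implies (G). By Lemma 5, (G) is equivalent to (c). Under (G), Lemma 4 and (3) show that the Hessian is negative definite once $2\nu\min_i m_i\ge K$. This gives (b), which implies (a). The last assertion follows from strict concavity and the existence of a maximizer. ∎

Recall that a function is *quasi-concave* if all its upper level sets are convex.

**Lemma 2.** *Suppose that $l^*$ is quasi-concave. If $u$ lies in a chamber and the bases $S,T$ both attain $\min_{S'}\sigma_{S'}^\top u$, then $\sigma_S=\sigma_T$.*

*Proof.* Put $v=\sigma_S-\sigma_T$, so that $v^\top u=0$. Along $\beta=ru$ with $r\to\infty$, we have $\pi_i\to1$, $t_i\to1$ and $w_i\to0$. The gradient (2) is bounded. Since $\sum_ih_i=p$,

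$$
\limsup_{r\to\infty}u^\top\nabla l^*(ru)\le-\frac p2\min_i x_i^\top u<0 .
$$

For large $r$, we can thus choose bounded numbers $\lambda_r$ such that $v_r=v+\lambda_ru$ is orthogonal to $\nabla l^*(ru)$.

A quasi-concave function has no strict local minimum along a line, so $v_r^\top\nabla^2l^*(ru)v_r\le0$. By (3), $V(ru,v_r)\to0$. On the other hand, $P_{ru}(S)$ and $P_{ru}(T)$ are bounded away from zero by (5), and $g_S-g_T=v^\top v_r+o(1)=\|v\|^2+o(1)$. Inequality (4) gives $v=0$. ∎

**Lemma 3.** *If $l^*$ is concave, then (G) holds.*

*Proof.* Fix a chamber $C$. By Lemma 2, at each $u\in C$ exactly one of the finitely many distinct vectors $\sigma_S$ minimizes $\sigma_S^\top u$. This vector is locally constant in $u$, and hence constant on $C$. Write it as $\sigma_B$, and expand $x_j=\sum_{k\in B}a_{jk}x_k$. If $a_{jk}\ne0$, then $T=(B\setminus\{k\})\cup\{j\}$ is a basis with $\sigma_T-\sigma_B=x_j-x_k$. Therefore,

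$$
a_{jk}\ne0\quad\Longrightarrow\quad x_j^\top u\ge x_k^\top u\quad\text{for all }u\in\overline C. \tag{6}
$$

Let $C_B=\{u:x_k^\top u>0\text{ for all }k\in B\}$, which contains $C$. By (6), every row is positive on $\overline C\cap C_B$. Thus $C$ is both open and closed in $C_B$, and $C=C_B$.

Fix $k\in B$, and define $v$ by $x_k^\top v=1$ and $x_i^\top v=0$ for $i\in B\setminus\{k\}$. Then $v\in\overline C$ and $\xi_i=a_{ik}$ for every $i$. By (6), each nonzero $a_{ik}$ is at least one. Concavity and (3) now give

$$
V(rv,v)\le2\sum_i(m_i+1)a_{ik}^2e^{-ra_{ik}}=O(e^{-r}).
$$

Suppose that $a_{jk}>1$, and take $T$ as above. At $\beta=rv$, (5) gives $P_\beta(B)\asymp1$ and $P_\beta(T)\asymp e^{-r(a_{jk}-1)}$. Moreover, $g_T-g_B\to a_{jk}-1\ne0$. By (4), $e^{-r(a_{jk}-1)}=O(e^{-r})$, so $a_{jk}\ge2$. ∎

**Lemma 4.** *Under (G), there is a constant $K$, depending only on $X$ and the ratios of the totals, such that $V(\beta,v)\le K\sum_iw_i\xi_i^2$ for all $\beta$ and $v$.*

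*Proof.* There are finitely many chambers, so it suffices to consider $\beta\in\overline C$ for one of them. Take $B$ from (G). For any basis $S$,

$$
\sigma_S-\sigma_B=\sum_{k\in B}b_{Sk}x_k,\qquad b_{Sk}=\sum_{j\in S}a_{jk}-1 .
$$

The sum $\sum_{j\in S}a_{jk}$ belongs to $\Gamma$, which is closed under addition. It is nonzero because $S$ is a basis. Hence $b_{Sk}=0$ or $b_{Sk}\ge1$. Whenever $b_{Sk}\ne0$, (5) gives, for a constant $K_1$,

$$
P_\beta(S)\le K_1e^{-(\sigma_S-\sigma_B)^\top\beta}\le K_1e^{-x_k^\top\beta}\le4K_1w_k. \tag{7}
$$

Next, $g_S-\sigma_B^\top v=\sum_{k\in B}b_{Sk}\xi_k-\sum_{i\in S}(1-t_i)\xi_i$. Since $0\le t_i<1$, we have $(1-t_i)^2\le1-t_i^2=4w_i$. The variance is at most the second moment about $\sigma_B^\top v$, so the Cauchy–Schwarz inequality yields

$$
V(\beta,v)\le2p\sum_SP_\beta(S)\Bigl\{\sum_{k\in B}b_{Sk}^2\xi_k^2+4\sum_{i\in S}w_i\xi_i^2\Bigr\}.
$$

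Applying (7) to the first sum proves the claim. ∎

**Lemma 5.** *Condition (G) holds if and only if $X$ is crystallographic.*

*Proof.* Suppose that $X$ is crystallographic. An element of $R(X)$ that is positive on a chamber has nonnegative integer coordinates in its base. Multiplication by $c=1$ or $c\ge2$ gives coordinates in $\Gamma$, so (G) holds.

Conversely, assume (G). Then $C=C_B$ for each chamber. Every hyperplane $x_i^\perp$ is a wall of some chamber, so $x_i$ is proportional to a row $x_k$ with $k$ in the corresponding $B$. By (G), all oriented rows on this line have the form $cx_k$ with $c=1$ or $c\ge2$. This proves the condition on proportional rows. It also shows that $R=R(X)$ satisfies (G), and that each element of $R$ belongs to the base of some chamber. It remains to prove integrality, which is immediate for $p=1$.

First, let $p=2$. List $R$ counterclockwise as $\alpha_1,\dots,\alpha_{2q}$, with cyclic indices, and put $d_i=\det(\alpha_i,\alpha_{i+1})>0$. The bases of the chambers are the pairs $\{\alpha_{i+1},-\alpha_i\}$. By Cramer's rule, $|\det(\alpha_j,\alpha_i)|/d_i\in\Gamma$ for all $i,j$. Taking $j=i-1$ gives $d_{i-1}\ge d_i$ for every $i$. Thus, for some $d>0$,

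$$
\det(\alpha_i,\alpha_{i+1})=d,\qquad|\det(\alpha_i,\alpha_j)|/d\in\Gamma\qquad\text{for all }i,j. \tag{8}
$$

We show by induction on $q$ that a centrally symmetric set satisfying (8) generates a lattice of covolume $d$. This is clear for $q=2$. For $q\ge3$, choose a longest vector $\alpha_i$. By (8),

$$
\alpha_{i-1}+\alpha_{i+1}=c\alpha_i,\qquad c=\det(\alpha_{i-1},\alpha_{i+1})/d\in\Gamma\setminus\{0\}.
$$

The strict triangle inequality gives $c<2$, so $c=1$. Deleting $\pm\alpha_i$ therefore preserves both (8) and the generated group. This completes the induction. Every consecutive pair has determinant $d$, and is hence a basis of the lattice.

Now let $p>2$, and let $E$ be a plane spanned by elements of $R$. We claim that $R\cap E$ satisfies (G) within $E$. Choose $u_0\in E^\perp$ that is orthogonal to no element of $R\setminus E$, and choose $u_1\in E$ in any chamber of $R\cap E$. For small $\varepsilon>0$, the points $u_0+\varepsilon u_1$ lie in one chamber of $R$, whose closure contains $u_0$. An element of $R\cap E$ that is positive at $u_1$ is a nonnegative combination of the base of this chamber. It vanishes at $u_0$, so only base vectors vanishing at $u_0$ can occur. These vectors lie in $E$ and span it, which proves the claim.

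Consider a chamber with base $\alpha_1,\dots,\alpha_p$ and its neighbor across $\alpha_1^\perp$. They share a facet, so the base of the neighbor has the form

$$
-\alpha_1,\qquad\lambda_k\alpha_k+c_k\alpha_1\quad(k=2,\dots,p),\qquad\lambda_k>0.
$$

Expressing each base in the other shows that $\lambda_k,1/\lambda_k\in\Gamma$, so $\lambda_k=1$. The pair $\alpha_1,\alpha_k$ is a base for $R\cap\operatorname{span}(\alpha_1,\alpha_k)$, so the planar case gives $c_k\in\mathbb Z$. Hence the bases of adjacent chambers generate the same lattice, and so do the bases of all chambers. Every element of $R$ belongs to one of them, so $R$ is crystallographic. ∎

For models with an intercept, even quasi-concavity fails.

**Corollary 6.** *Suppose that $X$ has full column rank, a column of ones, and more than $p$ distinct rows. Then, for all totals and responses, some region $\{\beta:l^*(\beta)\ge c\}$ is not convex.*

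*Proof.* Choose $u$ with $x_i^\top u=1$ for all $i$. Then $\sigma_S^\top u=p$ for every basis. If $l^*$ were quasi-concave, all $\sigma_S$ would coincide by Lemma 2. Exchanging an arbitrary row into a fixed basis would show that it equals one of the $p$ rows of that basis. ∎

The root system $A_{N-1}$ is the design of the round-robin Bradley–Terry model. In this model, player $j$ beats player $i$ with log-odds $\beta_j-\beta_i$, and one of the $N$ abilities is fixed at zero. Here the required total can be bounded independently of the dimension.

**Proposition 7.** *If every pair among $N\ge2$ players meets exactly $m\ge10$ times, then $l^*$ is strictly concave for all outcomes, and the modified score equation has exactly one solution.*

*Proof.* Lemma A.1 gives $V\le20\sum_iw_i\xi_i^2$. Since every $h_i$ is positive, (3) is negative for $v\ne0$. ∎

We do not know whether one game per pair suffices.

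To our knowledge, the designs admitting concavity have not been characterized before. Some ingredients have precedents. Dowty (2014) used the geometry of logistic models at infinity to study their Jeffreys volume. The deletion step in Lemma 5 adapts the reduction of frieze patterns by Conway and Coxeter (1973), and the comparison of adjacent bases parallels Lemma 2.9 of Cuntz (2011). Both of those arguments assume integrality, whereas here it is deduced from concavity. Cuntz et al. (2012) characterized the same arrangements by the smoothness of their toric varieties. This suggests the implication from (c) to (b), because the Hessian of the penalty corresponds, up to a constant factor, to the Ricci form of a toric Kähler metric.

## 3 Multiple solutions of the modified score equation

Theorem 1(b) keeps the ratios of the totals fixed. When they may vary, every residual degree of freedom can produce another local maximizer.

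**Theorem 8.** *Suppose that $X$ has full column rank and pairwise nonproportional rows. There are totals and completely separated responses for which $l^*$ has at least $n-p+1$ local maximizers. Consequently, the modified score equation has a unique solution for all totals and responses if and only if $n=p$.*

*Proof.* We do not reorient the rows, so that the argument also applies to asymmetric links. Choose $u$ in a chamber, and put $s_i=\operatorname{sign}(x_i^\top u)$. Set $y_i=m_i$ if $s_i=1$ and $y_i=0$ otherwise. Let $Q_i(z)$ be the probability of the unobserved outcome when $z_i:=s_ix_i^\top\beta$ equals $z$. The log-likelihood is $\sum_im_i\log\{1-Q_i(z_i)\}$.

Each $Q_i$ decreases continuously and strictly from one to zero. With $\Lambda_i=-\log Q_i$, the only other properties that the construction uses are

$$
w_i\sim c_iQ_i(z_i)\Lambda_i(z_i)^{\gamma_i}\quad(z_i\to\infty),\qquad
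\liminf_{r\to\infty}\frac{\Lambda_i(ra')}{\Lambda_i(ra)}>1\quad(a'>a>0), \tag{9}
$$

where $c_i>0$ and $\gamma_i\ge0$. For the logit link, these hold with $c_i=1$, $\gamma_i=0$ and $\Lambda_i(z)\sim z$.

Take the numbers $a_i$ and the polyhedron $\mathcal P$ from Lemma 9 below. Choose integer totals with $\log m_i=\Lambda_i(ra_i)+O(1)$, and let $r\to\infty$. Fix a vertex $b$ of $\mathcal P$, and let $B$ be the basis of constraints that are active at $b$. The quantities $\mu_k=m_kQ_k(z_k)$, $k\in B$, form a coordinate system for $\beta$. Consider the box on which all $\mu_k\in[1/4,1]$. All limits below are uniform on this box.

For $k\in B$, we have $\Lambda_k(z_k)=\Lambda_k(ra_k)+O(1)$. By (9), $z_k/r\to a_k$, and hence $\beta/r\to b$. Furthermore,

$$
m_k\log\{1-Q_k(z_k)\}=-\mu_k+o(1),\qquad m_kw_k\sim c_k\mu_k(\log m_k)^{\gamma_k}.
$$

In particular, $m_kw_k$ is bounded away from zero. For $i\notin B$, we have $s_ix_i^\top b>a_i$. By (9), there is $\delta>0$ such that $\Lambda_i(z_i)\ge(1+\delta)\log m_i$ for large $r$. Thus $m_iQ_i(z_i)\to0$ and $m_iw_i\to0$.

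It follows that every term of the Binet–Cauchy expansion other than that of $B$ is negligible relative to it. For a constant $\kappa_r$, we obtain

$$
l^*(\beta)=\kappa_r+\sum_{k\in B}\Bigl(\frac12\log\mu_k-\mu_k\Bigr)+o(1).
$$

The sum has its unique maximum at the interior point where all $\mu_k=1/2$. Hence $l^*$ has a local maximizer inside the box for large $r$. Boxes of different vertices are eventually disjoint, because $\beta/r\to b$. This proves the lower bound.

If $n=p$, the penalty equals $\frac12\sum_i\log w_i$ plus a constant. Then $l^*$ is strictly concave for all data, which completes the proof. ∎

**Lemma 9.** *In the setting of Theorem 8, there are $a_i>0$ such that $\mathcal P=\{b:s_ix_i^\top b\ge a_i\text{ for all }i\}$ has at least $n-p+1$ vertices, with exactly $p$ constraints active at each.*

*Proof.* Start with $a_i=|x_i^\top u|-\varepsilon\|x_i\|$, which is positive for small $\varepsilon>0$. At $u-\varepsilon s_ix_i/\|x_i\|$, constraint $i$ is active. All others are strict, because the rows are nonproportional. Thus $\mathcal P$ has $n$ facets. A small generic perturbation of the $a_i$ preserves this property and ensures that no $p+1$ bounding hyperplanes meet.

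By full rank, $\mathcal P$ contains no line. Hence each facet contains a vertex, and the graph of vertices and bounded edges is connected. Order the vertices so that each one after the first is adjacent to an earlier one. The first lies on $p$ facets, and each later vertex lies on at most one new facet. There are therefore at least $n-p+1$ vertices. ∎

The totals in this construction can be multiples of any fixed integer. Thus, for these designs with $n>p$, the number $\nu_0$ in Theorem 1 cannot be chosen independently of $m_1,\dots,m_n$.

Theorem 8 concerns local maximizers, but the global maximizer can also fail to be unique, even for $A_2$. Take the rows $(1,0),(0,1),(1,1)$ with $y=m=(1,1,k)$, and let $k\to\infty$. At a stationary point $(b,b)$, equation (2) reads

$$
(1-\pi_1)+k(1-\pi_3)=(h_1t_1+h_3t_3)/2,\qquad 2h_1+h_3=2.
$$

This forces $b\to\infty$ and $\liminf kw_3\ge1/2$. The bases $\{1,3\}$ and $\{2,3\}$ then have probabilities tending to $1/2$, and (3) tends to one for $v=(1,-1)^\top$. For large $k$, no maximizer lies on the diagonal. By symmetry, there are at least two.

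## 4 The probit and complementary log-log links

We now let $\pi_i=G(x_i^\top\beta)$, where $G$ is the standard normal distribution function $\Phi$ or $G(z)=1-\exp(-e^z)$. The Jeffreys-prior penalized log-likelihood is (1) with $w_i=w(x_i^\top\beta)$ and $w=(G')^2/\{G(1-G)\}$. For these links, its maximizer differs from Firth's bias-reduced estimate. The next proposition shows that the unsaturated designs of Theorem 1 have no counterpart here.

**Proposition 10.** *Suppose that $X$ has full column rank and pairwise nonproportional rows. For the probit and complementary log-log links, the following hold.*

*(a) If $n=p$, then $l^*$ is strictly concave for all totals and responses.*

*(b) If $n>p$, then for every choice of totals, $l^*$ is not concave when $y=m$. For the probit link, it is not concave for any responses.*

*(c) For some totals and completely separated responses, $l^*$ has at least $n-p+1$ local maximizers.*

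*Proof.* The functions $\log G$ and $\log(1-G)$ are concave for both links (Pratt, 1981). By Lemma B.1, $\log w$ is strictly concave, which gives (a). The same lemma verifies (9), so the proof of Theorem 8 gives (c). Part (b) follows from Lemmas B.2 and B.3. ∎

## Appendix A. Lemma used in the proof of Proposition 7

**Lemma A.1.** *For the round-robin Bradley–Terry model with equal totals, $V(\beta,v)\le20\mathcal E$, where $\mathcal E=\sum_{i<j}w_{ij}\xi_{ij}^2$.*

*Proof.* Label the players so that $z_i=e^{\beta_i}$ is nondecreasing, and index the rows by pairs $i<j$. Then $w_{ij}=z_iz_j/(z_i+z_j)^2$, $t_{ij}\ge0$ and $\xi_{ij}=v_j-v_i$. The column space of $X$ consists of the arrays $\phi_{ij}=\phi_j-\phi_i$, which we call gradients.

Let $H$ be the orthogonal projection onto the column space of $W^{1/2}X$, and let $D=\operatorname{diag}(t_{ij}\xi_{ij})$. Up to a constant, $s\mapsto\log|X^\top We^{sD}X|$ is the cumulant generating function of $g_S$. Differentiating twice gives

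$$
V=\operatorname{tr}(HD^2)-\operatorname{tr}(HDHD)=\|(I-H)DH\|_F^2 .
$$

If $D-A$ maps gradients to gradients, then $(I-H)W^{1/2}(D-A)W^{-1/2}H=0$. For any such matrix $A$, it follows that

$$
V\le\|A\|_w^2:=\sum_{e,f}A_{ef}^2\,w_e/w_f, \tag{10}
$$

where $e,f$ range over pairs.

To construct $A$, put $\delta_k=v_{k+1}-v_k$, $Z_k=\sum_{i\le k}z_i$, and

$$
L_k=\frac{\sum_{i\le k}z_i\phi_i}{Z_k},\qquad U_k=\frac{\sum_{j\ge k}z_j^{-1}\phi_j}{\sum_{j\ge k}z_j^{-1}} .
$$

For every gradient,

$$
\xi_{ij}\phi_{ij}=\sum_{k=i}^{j-1}\delta_k(L_k-\phi_i)+\sum_{k=i}^{j-1}\delta_k(U_{k+1}-L_k)+\sum_{k=i}^{j-1}\delta_k(\phi_j-U_{k+1}). \tag{11}
$$

The middle sum is a gradient. Put $Z_0=Y_1=0$ and $Y_k=\sum_{i<k}z_i\phi_{ik}/Z_{k-1}$ for $k\ge2$. Then $L_i-\phi_i=-Z_{i-1}Y_i/Z_i$ and $L_k-L_{k-1}=z_kY_k/Z_k$. By summation by parts, the first sum in (11) equals

$$
(A^-\phi)_{ij}:=-\xi_{ij}\frac{Z_{i-1}}{Z_i}Y_i+\sum_{i<k<j}\xi_{kj}\frac{z_k}{Z_k}Y_k .
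$$

This formula defines a matrix $A^-$ on all arrays, and its diagonal is zero. Different $Y_k$ involve disjoint sets of pairs, so

$$
\|A^-\|_w^2=\sum_{2\le k<j}\kappa_{kj}w_{kj}\xi_{kj}^2,\qquad
\kappa_{kj}=\Bigl(\sum_{i<k}\frac{z_i^2}{Z_{k-1}^2w_{ik}}\Bigr)\frac{Z_{k-1}^2+z_k^2\sum_{i<k}w_{ij}/w_{kj}}{Z_k^2}.
$$

We claim that $\kappa_{kj}\le4$. Rescale so that $z_k=1$, and put $s=Z_{k-1}$ and $\theta_i=(1+z_i)^2$. For $i<k<j$, we have $w_{ik}=z_i/\theta_i$ and $w_{ij}/w_{kj}\le4z_i/\theta_i$. Let $\langle\cdot\rangle$ denote the average over $i<k$ with weights $z_i/s$. Then

$$
\kappa_{kj}\le\frac{s\langle\theta\rangle+4\langle\theta\rangle\langle\theta^{-1}\rangle}{(1+s)^2}.
$$

Here $1\le\theta_i\le\Theta:=\min(1+s,2)^2$. The Kantorovich inequality gives $4\langle\theta\rangle\langle\theta^{-1}\rangle\le(1+\Theta)^2/\Theta\le\Theta+3$. With $x=1+s$, we obtain $\kappa_{kj}\le\Theta/x+3/x^2$. For $1\le x\le2$, this equals $x+3/x^2\le4$. For $x\ge2$, it is at most $11/4$. Hence $\|A^-\|_w^2\le4\mathcal E$.

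Reversing the order of the players and the signs of $\beta,v,\phi$ represents the last sum in (11) by a matrix $A^+$ with zero diagonal and $\|A^+\|_w^2\le4\mathcal E$. Finally, $A^0=\operatorname{diag}\{(1-t_{ij})\xi_{ij}\}$ satisfies $\|A^0\|_w^2\le4\mathcal E$, because $(1-t_{ij})^2\le4w_{ij}$. Applying (10) to $A=A^-+A^+-A^0$ gives

$$
V\le\|A^-+A^+\|_w^2+\|A^0\|_w^2\le16\mathcal E+4\mathcal E. \qquad ∎
$$

## Appendix B. Lemmas used in the proof of Proposition 10

In this appendix, $X$ has full column rank and pairwise nonproportional rows.

**Lemma B.1.** *For both links, $\log w$ is strictly concave and (9) holds.*

*Proof.* For the probit link, $1/w(z)=\rho(z)\rho(-z)$, where
$$\rho(z)=\frac{1-\Phi(z)}{\Phi'(z)}=\int_0^\infty e^{-zt-t^2/2}\,dt$$
is strictly log-convex. Since $\rho(z)\sim1/z$ as $z\to\infty$, both tails satisfy $\Lambda_i(z)\sim z^2/2$ and $w_i\sim2Q_i\Lambda_i$.

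For the complementary log-log link, $1/w(z)=\sum_{k\ge1}e^{(k-2)z}/k!$ is strictly log-convex. If $s_i=1$, then $\Lambda_i(z)=e^z$ and $w_i\sim Q_i\Lambda_i^2$. If $s_i=-1$, then $\Lambda_i(z)\sim z$ and $w_i\sim Q_i$. ∎

**Lemma B.2.** *For the probit link with $n>p$, the function $l^*$ is never concave.*

*Proof.* Put $q_S(u)=\sum_{i\in S}(x_i^\top u)^2$. As $r\to\infty$, the Binet–Cauchy formula gives $r^{-2}l^*(ru)\to F(u)=f(u)-\frac14\min_Sq_S(u)$, where

$$
f(u)=-\frac12\sum_i\bigl\{y_i\min(x_i^\top u,0)^2+(m_i-y_i)\max(x_i^\top u,0)^2\bigr\}
$$

is differentiable. Suppose that $l^*$ is concave. Then so is $F$. If $S$ attains the minimum at $u$, the function $f-q_S/4$ touches $F$ from below there, so its gradient equals every supergradient of $F$ at $u$. Thus two forms attaining the minimum at $u$ have the same gradient at $u$.

Retain only the distinct forms $q_S$ that are minimal in the pointwise order. This does not change their minimum. The difference of two retained forms is indefinite, so its gradient vanishes only on a subspace of codimension at least two. The complement of these finitely many subspaces is connected and dense. On it, the minimizing retained form is unique, and hence constant. Therefore some basis $B$ satisfies $q_B\le q_S$ everywhere for all $S$.

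Exchanging $j\notin B$ for a suitable $k\in B$ gives $(x_k^\top u)^2\le(x_j^\top u)^2$ for all $u$. Then $x_j$ and $x_k$ are proportional, a contradiction. ∎

**Lemma B.3.** *For the complementary log-log link with $n>p$ and $y=m$, the function $l^*$ is not concave.*

*Proof.* For each basis, put $\mathcal K_S=\{u:x_i^\top u\le0\text{ for all }i\in S\}$. The limit of $r^{-1}\log w(rz)$ is $z$ for $z\le0$ and $-\infty$ for $z>0$. Thus

$$
r^{-1}l^*(ru)\to F(u)=\sum_im_i\min(x_i^\top u,0)+\frac12\max_{S:\,u\in\mathcal K_S}\sum_{i\in S}x_i^\top u,
$$

where an empty maximum is $-\infty$. Suppose that $l^*$ is concave. Then $F$ is concave, so $\mathcal K=\bigcup_S\mathcal K_S$ is convex and $F$ is continuous on its interior.

Suppose that some $x_j^\perp$ meets this interior. Choose $u$ in the intersection that lies on no other hyperplane. Some basis $S$ attains the maximum at $u+\varepsilon x_j$ along a sequence $\varepsilon\downarrow0$, and necessarily $j\notin S$. By continuity, $S$ also attains the maximum at $u$. Exchanging $j$ for a suitable $k\in S$ gives a basis $T$ with $u\in\mathcal K_T$, and increases the sum by $-x_k^\top u>0$. This is impossible.

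Hence the interior of $\mathcal K$ lies in one chamber. The interior of each $\mathcal K_S$ is nonempty and contains every chamber that it meets, so it equals this chamber. All $\mathcal K_S$ then have the same walls, and there is only one basis. Every row belongs to some basis, which contradicts $n>p$. ∎

## References

Albert, A. and Anderson, J. A. "On the existence of maximum likelihood estimates in logistic regression models." *Biometrika*, 71:1–10 (1984).

Chen, M.-H., Ibrahim, J. G., and Kim, S. "Properties and implementation of Jeffreys's prior in binomial regression models." *J. Am. Stat. Assoc.*, 103:1659–1664 (2008).

Conway, J. H. and Coxeter, H. S. M. "Triangulated polygons and frieze patterns." *Math. Gaz.*, 57:87–94, 175–183 (1973).

Cuntz, M. "Crystallographic arrangements: Weyl groupoids and simplicial arrangements." *Bull. Lond. Math. Soc.*, 43:734–744 (2011).

Cuntz, M. and Heckenberger, I. "Finite Weyl groupoids." *J. Reine Angew. Math.*, 702:77–108 (2015).

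Cuntz, M., Ren, Y., and Trautmann, G. "Strongly symmetric smooth toric varieties." *Kyoto J. Math.*, 52:597–620 (2012).

Dowty, J. G. "Volumes of logistic regression models with applications to model selection." arXiv:1408.0881 (2014).

Firth, D. "Bias reduction of maximum likelihood estimates." *Biometrika*, 80:27–38 (1993).

Heinze, G. and Schemper, M. "A solution to the problem of separation in logistic regression." *Stat. Med.*, 21:2409–2419 (2002).

Kosmidis, I. and Firth, D. "Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models." *Biometrika*, 108:71–82 (2021).

Lyons, R. "Determinantal probability measures." *Publ. Math. Inst. Hautes Études Sci.*, 98:167–212 (2003).

Ogawa, M. and Tomo, Y. "Existence of Firth's modified estimates in binomial regression models." arXiv:2304.07484 (2023).

Pratt, J. W. "Concavity of the log likelihood." *J. Am. Stat. Assoc.*, 76:103–106 (1981).
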